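# How Far a Memory Neuron Network Must Be Unfolded in Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—The memory coefficients of a Memory Neuron Network are trained with a gradient truncated after one time step. This paper determines, up to absolute constants, how many steps are needed in a basic setting: a linear bank of $n\ge 2$ memory neurons, driven by a common white signal, identifies a plant of the same form with distinct poles $a_i\in(0,1)$. We ask from what depth onward the exact model is a linearly stable equilibrium of the averaged learning dynamics, for all nonzero output weights of the plant. This depth is of the order of $\max_j \ln\delta_j/\ln a_j$, where $\delta_j$ is the product of the pseudo-hyperbolic distances from $a_j$ to the other poles. It exceeds half the *sum* of all the time constants other than the longest, although the neurons act in parallel. It stays bounded when the longest time constant alone tends to infinity. The lower bounds also hold for open sets of sigmoidal networks in which all weights are trained.**

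## I. Introduction

Memory Neuron Networks (MNNs) attach a trainable first order filter to each unit of a feed-forward network. Sastry, Santharam and Unnikrishnan [1] used them to identify and control dynamical systems, with a learning rule obtained by unfolding the network for a single time step. They left two questions open. For which plants does this approximation fail [1, Section III-A], and what level of approximation is appropriate [1, Section V]? We study these questions for identification.

Unfolding for $T$ steps is known as truncated back propagation through time [2], and it is known that truncation can be harmful. A related simplified gradient for recursive filters can miss the optimum [3], convergence proofs for such schemes use positive real conditions [4], and Tallec and Ollivier [5] give a numerical example in which truncated training diverges. On the positive side, the truncation error of a stable network decays geometrically in $T$ [6], [7], [8], and local convergence holds if $T$ grows during training [9]. These positive results give sufficient conditions. They do not say how large $T$ has to be for a given plant. In practice $T$ is chosen to exceed the memory of the system [7].

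We show that the memory of the system is the wrong scale, in both directions. For a linear bank of memory neurons with a common white input, identifying a plant of the same form, we give an explicit function $H$ of the poles with two properties. Every depth above $CH$ makes the exact model locally stable for the averaged dynamics. Some depth above $cH$ makes it unstable for an open set of output weights. The constants $c$ and $C$ depend neither on the poles nor on their number. To our knowledge, no matching bounds of this kind were known.

Section II describes the network and the learning algorithm. Section III states the main result and gives examples, and Section IV extends the lower bounds to sigmoidal networks. Section V discusses the scope of the results and Section VI concludes. The proofs are in the Appendix.

## II. The Network and the Learning Algorithm

### A. Network Structure

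Let $s(k)$ be a bounded *iid* signal with zero mean and unit variance. The network has $n\ge2$ memory neurons and is given by

$$v_i(k)=\hat\alpha_i s(k-1)+(1-\hat\alpha_i)v_i(k-1),\qquad \hat y(k)=\sum_{i=1}^n \hat f_i v_i(k). \tag{1}$$

These equations describe the hidden memory neurons of an MNN whose parent neurons carry the same signal. They also describe one channel of a real diagonal state space model [10].

The plant output $y_p(k)$ is generated by the same equations, with weights $f_i\neq0$ and memory coefficients $0<\alpha_1<\dots<\alpha_n<1$. Thus the plant is any strictly proper linear system of order $n$ with simple poles in $(0,1)$. We use the following notation.

- $a_i=1-\alpha_i$ is the $i$th pole, so that $a_1$ is the slowest, and $\beta_i=1-a_i^2$.
- $\tau_i=1/\ln(1/a_i)$ is its time constant.
- $b_i(z)=(z-a_i)/(1-a_iz)$ is its all-pass factor. We put $B=\prod_i b_i$ and $B_j=B/b_j$.
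- $\gamma_i=(1+a_i)/(1-a_i)$ is the group delay of $b_i$ at zero frequency, and $G=\sum_{i\ge2}\gamma_i$.
- $\delta_j=|B_j(a_j)|$ measures the separation of $a_j$ from the other poles.

### B. Learning Algorithm

Let $e(k)=\hat y(k)-y_p(k)$. Unfolding to depth $T\ge1$, with step sizes $\eta,\eta'>0$, gives the updates

$$\hat f_i\leftarrow\hat f_i-\eta\, e(k)v_i(k), \tag{2}$$

$$\hat\alpha_i\leftarrow\hat\alpha_i-\eta' e(k)\hat f_i\sum_{m=1}^{T}(1-\hat\alpha_i)^{m-1}\big(s(k-m)-v_i(k-m)\big). \tag{3}$$

The rule of [1] is the case $T=1$, and $T=\infty$ gives the exact gradient.

### C. Averaged Dynamics

As in [1], we study the ordinary differential equation (ODE) associated with the algorithm. Its vector field is the expectation of the increments (2) and (3), computed with frozen parameters and stationary signals. The exact model is an equilibrium for every $T$, because $e\equiv0$ there. By *the Jacobian* we mean the Jacobian of the ODE at this equilibrium. Relabeling the neurons does not change its eigenvalues.

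Fix $\alpha_1,\dots,\alpha_n$.

- A depth $T$ is *safe* if all eigenvalues of the Jacobian have negative real part, for all nonzero $f_i$ and all $\eta,\eta'>0$.
- A depth $T$ is *destabilizing* if, for all $\eta,\eta'>0$, there is a nonempty open set of positive weights $f$ for which some eigenvalue has positive real part.
- $T^*$ is the least positive integer such that every $T\ge T^*$ is safe.

## III. The Depth Needed for Identification

### A. Analysis of the Algorithm

Define

$$H_j=\frac{\ln\delta_j}{\ln a_j}=\tau_j\sum_{i\ne j}\ln\left|\frac{1-a_ia_j}{a_i-a_j}\right|,\qquad H=\max_j H_j. \tag{4}$$

We always have $H\ge G\ge1$ (Lemma 1 in the Appendix).

**Theorem 1:** There are absolute constants $c,C>0$ such that the following hold in the setting of Section II, for every $n\ge2$ and all $0<\alpha_1<\dots<\alpha_n<1$.

(i) Every depth $T\ge CH$ is safe. So is every depth $T\ge 2H+\sum_{i=1}^n\tau_i$.

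(ii) Depth $1$ is destabilizing. There is also a destabilizing depth $T$ with

$$T\ge cH\qquad\text{and}\qquad T+1>\sum_{i=2}^n\frac1{\alpha_i(2-\alpha_i)}.$$

In particular,

$$cH<T^*\le\lceil CH\rceil\qquad\text{and}\qquad T^*>\frac12\sum_{i=2}^n\frac1{\alpha_i}\ge\frac12\sum_{i=2}^n\tau_i. \tag{5}$$

*Proof:* See Appendices A–D.

The sum in (5) has a simple explanation. Suppose that $\hat\alpha_j$ is slightly wrong. The output weights absorb the part of the error that lies in the span of $v_1,\dots,v_n$. What remains is proportional to $v_j$ passed through the all-pass cascade $B$, in which the delays of all the neurons add. The update of $\hat\alpha_j$ has to read its direction from this remainder. Neurons that are parallel in the network therefore act in series during learning.

Theorem 1 concerns the worst choice of output weights. For two neurons there is a range of depths in which every choice fails, whatever the preconditioning.

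**Theorem 2:** In the setting of Section II, let $n=2$ and $2\le T<1/(\alpha_2(2-\alpha_2))$. Then the Jacobian has a positive real eigenvalue for all nonzero $f_1,f_2$. This remains true if the step sizes are replaced by any constant positive definite gain matrix.

*Proof:* See Appendix E.

### B. Examples

Table I compares $T^*$ with the longest time constant in four families of plants.

**TABLE I. Depth of Unfolding Needed**

| Example | Poles | Order of $\tau_1$ | Order of $T^*$ |
|---|---|---|---|
| 3.1 | $n$ poles at one scale | $1/\alpha$ | $n/\alpha$ |
| 3.2 | $a_i=e^{-i/\tau}$ | $\tau$ | $\tau\ln n$ |
| 3.3 | two fast poles with gap $\epsilon$ | $1$ | $\ln(1/\epsilon)$ |
| 3.4 | one pole tending to $1$ | unbounded | bounded |

*Example 3.1:* Let $\alpha_i=\alpha(1+(i-1)/n)$ with $\alpha\le1/4$. Then $|b_i(a_j)|\ge|i-j|/(4n)$, so

$$\delta_j\ge\frac{(j-1)!\,(n-j)!}{(4n)^{n-1}}\ge(8e)^{-n}.$$

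Hence $H\le n\ln(8e)/\alpha$, while (5) gives $T^*>(n-1)/(4\alpha)$. Learning can thus be unstable at a depth at which the back-propagated error has already decayed by a factor exponential in $n$.

*Example 3.2:* Let $a_i=e^{-i/\tau}$ with $2\le n\le\tau$. This is the real initialization of [10]. Put $\{m\}=\sinh(m/2\tau)/\sinh(1/2\tau)$, which lies in $[m,1.2m]$ for $1\le m\le2n$. Then $|b_i(a_j)|=\{|i-j|\}/\{i+j\}$. Telescoping gives $1/\delta_1=\{n\}\{n+1\}/\{2\}$ and $1/\delta_j\le\{2n\}^{2j}$. Since $\tau_j=\tau/j$, the order of $H$ is $\tau\ln n$.

*Example 3.3:* Let $n=2$, $a_1=1/2+\epsilon$ and $a_2=1/2$. Then $H\sim\log_2(1/\epsilon)$ as $\epsilon\to0$.

*Example 3.4:* Fix $a_2,\dots,a_n$ and let $a_1\to1$. Then $H_1\to B_1'(1)=G$, and the other $H_j$ also have finite limits. One fixed depth is therefore safe for an arbitrarily slow mode.

## IV. Sigmoidal Networks

We now turn to the architecture used in [1]. Consider an $n:0$ network, which has $n$ logistic hidden neurons, the output activation $\tanh(x/2)$, and no memory neuron at the output. The input $u(k)$ is *iid* and uniform on $[-2,2]$.

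The plant is a network of the same form. In the parallel model $u(k)$ is the only input. In the series-parallel model, both plant and network also receive $y_p(k-1)$.

All parameters are trained. The output weights follow the exact gradient and the hidden memory coefficients are unfolded to depth $T$. The first layer parameters use back propagation truncated at any fixed depth.

**Theorem 3:** Fix $n\ge2$, coefficients $0<\alpha_1<\dots<\alpha_n<1$ and step sizes $\eta,\eta'>0$. Let $T$ be either of the two depths supplied by the proof of Theorem 1(ii). In both identification models there is an open set of parameter vectors, including some with hidden memory coefficients $\alpha_1,\dots,\alpha_n$, with the following property. If the plant has these parameters, the Jacobian of the averaged ODE at these parameters has an eigenvalue with positive real part.

*Proof:* See Appendix F.

For $T=1$ this includes the learning rule of [1] without modification. It gives a class of stable plants that the network represents exactly, but whose own parameters are an unstable equilibrium of the averaged rule.

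## V. Discussion

The sufficient condition $T\ge2H+\sum_i\tau_i$ is a bias estimate in the spirit of [6]–[8], with the conditioning of the problem made explicit. The main contributions are the matching lower bound and the removal of $\tau_1$ from the upper bound. The latter holds even when the truncation discards almost all of the gradient for the slowest neuron.

The numbers $\delta_j$ are those of Carleson's interpolation theorem [11]. The quantity $H$ is a finite analogue of the index of condensation, which determines a minimal control time for certain parabolic systems [12].

The results have several limits. They are local and concern the averaged ODE with white input. The upper bound is proved only for the linear bank (1). We do not claim that every depth below $T^*$ fails, and we have not optimized $c$ and $C$. The unstable plants built for Theorems 1 and 3 have small output weights, and in Theorem 3 the hidden neurons have similar responses. The results are therefore consistent with the good performance of one-step rules observed in [1] and, recently, in [13].

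The difficulty can be avoided cheaply in (1). The sum in (3) with $T=\infty$ can be computed recursively with one extra state per neuron, as in focused back propagation [14].

## VI. Conclusion

For a linear bank of memory neurons with white input and a plant of the same form, we have determined up to absolute constants the depth of unfolding beyond which the averaged dynamics are always locally stable at the exact model. This depth depends on the number of poles and on how closely they crowd together. It can be far larger or far smaller than the memory of the plant.

## Appendix

### A. Preliminaries

For a power series $h(z)$, let $h[t]$ be the coefficient of $z^t$, with $h[t]=0$ for $t<0$. We identify the signal $\sum_t h[t]s(k-1-t)$ with $h$. Correlation then becomes the inner product $\langle g,h\rangle=\sum_t g[t]h[t]$, with norm $\|\cdot\|$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ also refer to coefficient sequences. Put

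$$\kappa_i=\frac1{1-a_iz},\qquad \varphi_i=(1-z)\kappa_i^2=\kappa_i-\alpha_iz\kappa_i^2,\qquad \psi_i=(1-a_i^Tz^T)\varphi_i .$$

At the exact model, $v_i$ is $\alpha_i\kappa_i$, its derivative with respect to $\hat\alpha_i$ is $\varphi_i$, and the sum in (3) is $\psi_i$. We have

$$\langle h,\kappa_i\rangle=h(a_i),\qquad\langle h,\varphi_i\rangle=h(a_i)-\alpha_ih'(a_i), \tag{6}$$

and hence $\|\kappa_i\|^2=1/\beta_i$ and $\|\varphi_i\|^2=2\alpha_i^2/\beta_i^3$.

Since $e\equiv0$ at the exact model, the Jacobian is $-\operatorname{diag}(\eta I,\eta'I)\,SJS$, where $S=\operatorname{diag}(\alpha_1,\dots,\alpha_n,f_1,\dots,f_n)$ and

$$J=\begin{pmatrix}\langle\kappa_i,\kappa_j\rangle&\langle\kappa_i,\varphi_j\rangle\\ \langle\psi_i,\kappa_j\rangle&\langle\psi_i,\varphi_j\rangle\end{pmatrix}.$$

It is similar to $-\Gamma J$, with $\Gamma=\operatorname{diag}(\eta\alpha_i^2,\eta'f_i^2)$.

**Lemma 1:**

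(a) $2\tau_i\le\gamma_i$, and $\gamma_1/\gamma_2\le\tau_1/\tau_2$.

(b) $H\ge G$.

(c) If $1\le R\le a_i^{-1/2}$ and $|z|\le R$, then $|b_i(z)|$ and $|\alpha_i\kappa_i(z)|$ are at most $R^{2\gamma_i}$.

*Proof:* Part (a) holds because $\gamma_i=\coth(1/2\tau_i)$ and $x\coth x$ increases from $1$. Next,

$$\frac{d}{dx}\ln b_i(e^x)=\frac{1-a_i^2}{(1-a_i)^2-a_i(e^{x/2}-e^{-x/2})^2}.$$

This is at least $\gamma_i$ for $a_i<e^x\le1$. Hence $\delta_1\le a_1^G$, which gives (b). For $1\le e^x\le a_i^{-1/2}$ the subtracted term is at most $\sqrt{a_i}(1-\sqrt{a_i})^2\le(1-a_i)^2/4$. So the derivative is at most $2\gamma_i$, and $b_i(R)\le R^{2\gamma_i}$. Both moduli in (c) are at most $b_i(R)$. ∎

**Lemma 2:** If $h=\sum_i(c_i\kappa_i+x_i\varphi_i)$, then $|x_i|\,\|\varphi_i\|\le\sqrt2\,\|h\|/\delta_i^2$. This holds for any set of distinct poles, with $\delta_i=1$ when there is only one.

*Proof:* The function $g=BB_i\kappa_i$ has norm $\beta_i^{-1/2}$. It vanishes at $a_i$ and has double zeros at the other $a_l$. By (6), $\langle g,h\rangle=-x_i\alpha_i\delta_i^2/\beta_i^2$. Apply the Cauchy–Schwarz inequality. ∎

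The orthogonal complement of the span of the $\kappa_i$ consists of the multiples of $B$, and multiplication by $B$ is an isometry. By (6), the projection of $\varphi_j$ on this complement is $-\alpha_jB'(a_j)B\kappa_j$. The Schur complement $M$ of the upper left block of $J$ therefore has entries

$$M_{ij}=-\alpha_jB'(a_j)\langle\psi_i,B\kappa_j\rangle. \tag{7}$$

Define $A_j=\alpha_j^2\kappa_j^2B_j$ and $D_j=(z-1)A_j$. Then $A_j(1)=1$ and $D_j(a_j)=(-1)^j\alpha_j\delta_j/(1+a_j)^2$. Put

$$F_j(T)=\frac1{D_j(a_j)}\sum_{t<T}a_j^tD_j[t]. \tag{8}$$

**Lemma 3:** $M_{jj}=\alpha_j^2\delta_j^2\beta_j^{-3}F_j(T)$. If $F_j(T)<0$ for some $j$, then $T$ is destabilizing.

*Proof:* We have $\psi_j=\sum_{t<T}a_j^tz^t(1-z)\kappa_j$. The inner product of $B\kappa_j$ with $z^t(1-z)\kappa_j$ is the $t$th Fourier coefficient, on the unit circle, of

$$B\kappa_j\,\frac{1-1/z}{1-a_j/z}=\frac{D_j}{\alpha_j^2}.$$

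Together with (7) and $B'(a_j)=B_j(a_j)/\beta_j$, this gives the formula.

If $M_{jj}<0$, choose positive $\bar f_i$ with $\sum_i\bar f_i^2M_{ii}<0$. The matrix $\bar M=\eta'\operatorname{diag}(\bar f_i^2)M$ has negative trace, so it has an eigenvalue with negative real part. Take $f=\epsilon\bar f$. As $\epsilon\to0$, the polynomial $\epsilon^{-2n}\det(\Gamma J-\epsilon^2\mu I)$ in $\mu$ converges to a nonzero multiple of $\det(\bar M-\mu I)$. By Hurwitz's theorem, $\Gamma J$ has an eigenvalue with negative real part for small $\epsilon$. This is an open condition on $f$. ∎

The sign of $D_j[0]$ is $(-1)^n$, so the sign of $F_j(1)$ is $(-1)^{n-j}$. Taking $j=n-1$ shows that depth $1$ is destabilizing.

### B. Proof of Theorem 1(i)

It suffices to find a positive diagonal matrix $W$ with $\xi^\top WJ\xi>0$ for all $\xi\ne0$. Then $\xi^\top W\Gamma^{-1}\xi$ is a strict Lyapunov function for $\dot\xi=-\Gamma J\xi$, whatever $\Gamma$ is.

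Write $\xi=(c_1,\dots,c_n,x_1,\dots,x_n)$ and let $h$ be as in Lemma 2. Then $h\neq0$ if $\xi\ne0$. For $T>2H$,

$$a_i^T/\delta_i^2\le a_i^{T-2H}\le\frac{\tau_i}{e\,(T-2H)}. \tag{9}$$

By Lemma 2,

$$\xi^\top J\xi=\|h\|^2-\sum_ix_ia_i^T\langle z^T\varphi_i,h\rangle\ge\|h\|^2\left(1-\frac{\sqrt2\,\sum_i\tau_i}{e\,(T-2H)}\right).$$

Hence every $T\ge2H+\sum_i\tau_i$ is safe.

Since $\sum_{i\ge2}\tau_i\le G/2\le H/2$, it remains to remove $\tau_1$. Let $T\ge3H$. Let $W$ be the identity with its first entry replaced by $\omega=1-a_1^{2T}$. Put

$$h_1=c_1\kappa_1+x_1\varphi_1,\quad h_2=h-h_1,\quad g_1=\omega c_1\kappa_1+x_1\psi_1,\quad r=\sum_{i\ge2}x_ia_i^Tz^T\varphi_i .$$

Then $\xi^\top WJ\xi=\langle g_1+h_2-r,\;h_1+h_2\rangle$.

*The slow part.* By (6),

$$\langle g_1,h_1\rangle=\omega\|h_1\|^2+x_1^2\alpha_1Ta_1^{2T-1}\varphi_1(a_1)\ge\omega\|h_1\|^2 .$$

Lemma 2 for the single pole $a_1$ gives $|x_1|\le2\sqrt{\beta_1}\|h_1\|$, and then $|c_1|\le(1+\sqrt2)\sqrt{\beta_1}\|h_1\|$. The coefficients of $\kappa_1$ and $\varphi_1$ lie in $[-1,1]$. So $\|h_1\|_\infty$ and $\|g_1\|_\infty$ are at most $7\sqrt{\beta_1}\|h_1\|$.

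*The fast part.* Apply Lemma 2 to the poles $a_2,\dots,a_n$, whose separations only increase when $a_1$ is removed. With (9) this gives

$$\sum_{i\ge2}|x_i|a_i^T\|\varphi_i\|\le\|h_2\|/2. \tag{10}$$

Let $g$ be any combination of the $\kappa_i$ and $\varphi_i$ with $i\ge2$. Then $g/B_1^2$ is analytic for $|z|\ge1$, including at infinity. Its mean square on the circle of radius $R=e^{1/G}$ is therefore at most $\|g\|^2$. By Lemma 1, $R\le a_2^{-1/2}$ and $|B_1^2|\le e^4$ on that circle. Hence $\sum_tR^{2t}g[t]^2\le e^8\|g\|^2$.

The Cauchy–Schwarz inequality now gives $\|g\|_1\le C_1\sqrt G\,\|g\|$, with $C_1$ absolute. In particular $\|h_2\|_1\le C_1\sqrt G\|h_2\|$, and by (10), $\|r\|_1\le C_1\sqrt G\|h_2\|/2$.

Combining these estimates,

$$\xi^\top WJ\xi\ge\omega\|h_1\|^2+\tfrac12\|h_2\|^2-18C_1\sqrt{\beta_1G}\,\|h_1\|\,\|h_2\|.$$

Let $C_2=(18C_1)^2$. Since $2\omega\ge\min(1,\beta_1T)$, the form is positive definite when $C_2\beta_1G<1$ and $T>C_2G$. If instead $C_2\beta_1G\ge1$, then $\tau_1\le2/\beta_1\le2C_2H$, and the first bound applies. So $C=3+2C_2$ works in both cases. ∎

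### C. The Lower Bound by the Sum of Time Constants

By (8), $F_j(T)\to1$ as $T\to\infty$. Let $T_0$ be the least positive integer such that

$$F_j(T)\ge0\quad\text{for all } j \text{ and all } T\ge T_0. \tag{11}$$

We show here that

$$T_0>\sum_{i\ge2}1/\beta_i . \tag{12}$$

This implies $T_0\ge2$ and $T_0>G/4$. By Lemma 3, the depth $T_0-1\ge T_0/2$ is then destabilizing. Appendix D shows that $H$ is at most a constant times $T_0$, which completes the proof of Theorem 1(ii).

**Lemma 4:** Let $0<q_i\le q_0<1$ for $1\le i\le n$, and let $\mu=\sum_{i=1}^nq_i/(1-q_i)$. The coefficient of $z^t$ in $(1-z)/\prod_{i=0}^n(1-q_iz)$ is positive for $0\le t<\mu$.

*Proof:* Let $h=1/\prod_{i=0}^n(1-q_iz)$ and $S_i(t)=\sum_{m\ge1}q_i^mh[t-m]$. Logarithmic differentiation gives $t\,h[t]=\sum_iS_i(t)$ for all $t$.

Let $t\ge0$ be the first index with $h[t+1]\le h[t]$, and put $d_i=S_i(t+1)-S_i(t)$. Each $d_i$ is nonnegative, because the coefficients of $h$ increase up to index $t$. Also $\sum_id_i=(t+1)h[t+1]-t\,h[t]\le h[t]$. From $S_i(t+1)=q_i(h[t]+S_i(t))$ we obtain

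$$t\,h[t]=\sum_{i=0}^n\frac{q_ih[t]-d_i}{1-q_i}\ge h[t]\left(\mu+\frac{q_0-1}{1-q_0}\right).$$

Hence $t+1\ge\mu$. ∎

Put $z_i=a_i/a_1$. By (8), the series $\sum_TF_1(T)z^T$ equals $zD_1(a_1z)/((1-z)D_1(a_1))$. This is a positive multiple of $U(z)\prod_{i\ge2}(z-z_i)$, where

$$U(z)=\frac{z(1-a_1z)}{(1-z)(1-a_1^2z)^2\prod_{i\ge2}(1-a_1a_iz)}.$$

If $\zeta$ lies inside the disc of convergence of a series $g$, then

$$\frac{g(z)-g(\zeta)}{z-\zeta}\,[t]=\sum_{m\ge0}\zeta^mg[t+1+m]. \tag{13}$$

Divide successively by $z-z_3,\dots,z-z_n$. By (11) and (13), the coefficients of $(z-z_2)U(z)$ are nonnegative for $t\ge T_0-n+2$. Replacing $z$ by $z_2z$, we find that the coefficients of

$$(1-z)U(z_2z)=z_2z\cdot\frac{1-a_2z}{1-z_2z}\cdot\frac{1-z}{\prod_{i=0}^n(1-q_iz)}$$

are nonpositive for these $t$. Here $q_0=a_1a_2$, and $q_i=a_2a_i$ for $1\le i\le n$.

The middle factor has constant term $1$ and nonnegative coefficients, since $z_2>a_2$. By Lemma 4, the coefficient of index $\lceil\mu\rceil$ in the product is positive. Hence $T_0\ge\mu+n-1$. Since $\mu>\sum_{i\ge2}a_i^2/(1-a_i^2)$, we obtain (12). ∎

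### D. The Lower Bound by $H$

Put $L=\lceil T_0+17G\rceil$ and $N=\lfloor H/100\rfloor$. By (12), $L\le69T_0$. It therefore suffices to derive a contradiction from the assumption $N\ge200L$.

*Step 1: Two adjacent indices have large $H_j$.* Write

$$\rho(i,j)=|b_i(a_j)|=\frac{|\gamma_i-\gamma_j|}{\gamma_i+\gamma_j},$$

and let $j$ attain the maximum in (4). If $\rho=\rho(i,j)\ge a_j/2$, then

$$\tau_j\ln(1/\rho)\le2\min(\gamma_i,\gamma_j).$$

For $a_j\le1/2$ this follows from $\rho\ge a_j^2$. For $a_j>1/2$ it follows from $\tau_j\le\gamma_j/2$ and the inequality $\ln(1/\rho)\le2(1-\rho)$, valid on $[1/4,1]$. If this held for every $i\neq j$, summing would give $H\le2G$, contrary to the assumption.

So the index $j'=j\pm1$ nearest to $j$ in the distance $\rho$ has $\rho_0=\rho(j',j)<a_j/2$. If $a$ is the larger of these two poles, the smaller is

$$\frac{a-\rho_0}{1-a\rho_0}\ge\frac{a}{2-a^2}\ge a^3 .$$

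Their time constants thus differ by a factor of at most $3$.

For any other $i$, let $\rho=\rho(i,j)$. The triangle inequality for the hyperbolic distance gives

$$\rho(i,j')\le\frac{\rho+\rho_0}{1+\rho\rho_0}\le\rho^{1/4}.$$

For the last inequality we use $\rho_0\le\min(\rho,1/2)$. The fraction is at most $2\rho/(1+\rho^2)$ when $\rho\le1/2$, and at most $(2+\rho)/3$ when $\rho\ge1/2$. Each bound is at most $\rho^{1/4}$ on its range.

Hence $\delta_{j'}\le\delta_j^{1/4}$ and $H_{j'}\ge H/12$. We call $\{j,j'\}$ *the pair*. One of its members is even and the other is odd.

*Step 2: Condition (11) bounds a second difference.* Let $\ell=1$ if $\tau_1\le16\tau_2$, and $\ell=2$ otherwise. In the second case the pair does not contain $1$. Put $\theta=a_\ell$ and $\Lambda=\theta^{-L}$. By Lemma 1(a), $L\ge\sum_{i\ge\ell}\gamma_i$. Consequently

$$\Lambda\ge e^2,\qquad L(1-\theta)\ge1,\qquad\theta^{N/8}\le\Lambda^{-25}.$$

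From now on $j$ denotes either member of the pair, and we omit it from $a_j$, $\alpha_j$ and $A_j$. Note that $a\le\theta$. Let $r=(A-1)/(z-1)$. Then $D_j[t+2]=\Delta^2r[t]$, where $\Delta$ is the forward difference. For any sequence $g$ put

$$\tilde g[t]=\alpha\sum_{m\ge0}a^mg[t+m].$$

The inequality $F_j(t+2)\ge0$ implies $(-1)^j\Delta^2\tilde r[t]\le\alpha^2a^{H_j-t-2}$. Since $H_j\ge8N+2$ and $(N\alpha)^2a^N\le1$, we obtain

$$(-1)^j\Delta^2\tilde r[t]\le\theta^{2N}/N^2,\qquad T_0\le t\le5N. \tag{14}$$

*Step 3: Separating an isolated slow pole.* If $\ell=1$, put $\Psi=A$ and $Y=r$. If $\ell=2$, put $\Psi=A/b_1$. The identity $b_1=1+(1+a_1)(z-1)\kappa_1$ then gives $r=X-Y$, where

$$X=(1+a_1)\Psi(1/a_1)\,\kappa_1,\qquad Y=(1+a_1)\frac{\Psi(1/a_1)-\Psi(z)}{1-a_1z}-\frac{\Psi(z)-1}{z-1}.$$

In this case $a_1>\theta^{1/16}$. In both cases (13) gives

$$Y[t]=\sum_{m\ge0}\lambda_m\Psi[t+1+m],\qquad\lambda_m\ge1, \tag{15}$$

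with $\lambda_m=1$ for $\ell=1$ and $\lambda_m=(1+a_1)a_1^{-m-1}-1$ for $\ell=2$.

By Lemma 1(c), $|\Psi|\le\Lambda^2$ for $|z|\le\theta^{-1/2}$, and $Y$ is analytic on this disc. On its boundary, the mean square of $1/|z-1|$ is at most $1/(1-\sqrt\theta)$. When $\ell=2$ the same is true of $1/|1-a_1z|$. Parseval's identity gives

$$\sum_tY[t]^2\theta^{-t}\le36\Lambda^4/(1-\sqrt\theta).$$

By the Cauchy–Schwarz inequality, $\sum_t|Y[t]|\theta^{-t/4}\le6\Lambda^2/(1-\sqrt\theta)\le\Lambda^4L$. Therefore

$$\sum_{t\ge N}|\tilde Y[t]|\le\sum_{t\ge N}|Y[t]|\le\Lambda^4L\,\theta^{N/4}. \tag{16}$$

*Step 4: For one member of the pair, $\tilde Y$ is almost nonpositive.* We claim that some member $j>\ell$ satisfies

$$\Delta^2\tilde Y[t]\le\Lambda^8\theta^{N/8}/N^2,\qquad T_0\le t\le5N. \tag{17}$$

If $\ell=1$, this is (14) for the even member.

Let $\ell=2$. For either member, $1\le\Psi(1/a_1)\le\Lambda^2$ and $1/2\le\alpha/(1-aa_1)\le1$. So $\tilde X[t]=\chi a_1^t$ with $1/2\le\chi\le2\Lambda^2$. We use the identity

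$$g[t]-2g[t+m]+g[t+2m]=\sum_{0\le i,i'<m}\Delta^2g[t+i+i']. \tag{18}$$

Apply it to $\tilde r$ for the even member, with $m=N$, and average over $N\le t<2N$. By (14) and (16),

$$\tfrac12\theta^{N/8}(1-a_1^N)^2\le\theta^{2N}+2\Lambda^4(L/N)\theta^{N/4}\le\Lambda^4\theta^{N/4}.$$

It follows that $a_1^N\ge1/2$, and hence

$$(N\alpha_1)^2\le4(1-a_1^N)^2\le8\Lambda^4\theta^{N/8}.$$

For the odd member, which is at least $3$, (14) gives $\Delta^2\tilde Y[t]\le\theta^{2N}/N^2+\chi\alpha_1^2$. This implies (17).

Fix a member satisfying (17). Apply (18) to $\tilde Y$ and average over $N\le m<2N$. With (16) this gives

$$\tilde Y[t]\le4\Lambda^8\theta^{N/8}+3\Lambda^4(L/N)\theta^{N/4}\le5\Lambda^8\theta^{N/8},\qquad T_0\le t<N. \tag{19}$$

*Step 5: An average of $\tilde Y$ is large.* Let $I=\{i\ge\ell:\ i\ne j\}$, which contains $\ell$, and let $\nu=|I|$. Put

$$p=\prod_{i\in I}\alpha_i\kappa_i,\qquad q=\alpha^2\kappa_j^2\,p,\qquad w=(1-az)\,p/\alpha .$$

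All three are probability generating functions. For $w$ this holds because $(1-az)\kappa_\ell$ has nonnegative coefficients.

On the unit circle $\Psi(z)p(1/z)=z^\nu q(z)$, so $\sum_mp[m]\Psi[t+\nu+m]=q[t]$. Using $\alpha Y[t]=\tilde Y[t]-a\tilde Y[t+1]$ and (15), we find

$$\sum_mw[m]\tilde Y[t+\nu+m]=\sum_mp[m]Y[t+\nu+m]=\sum_m\lambda_mq[t+1+m]\ge\theta^{t+1}.$$

The last inequality holds because $q$ describes a sum of nonnegative random variables, one of which is geometric with ratio $\theta$.

Average over $T_0\le t<T_0+L$. The right side is at least $\theta^{2L}=\Lambda^{-2}$. The left side becomes an average of $\tilde Y$ over indices at least $T_0$, in which no weight exceeds $1/L$. By (19) and (16),

$$\Lambda^{-2}\le5\Lambda^8\theta^{N/8}+\Lambda^4\theta^{N/4}\le6\Lambda^{-17}.$$

This is impossible, since $\Lambda\ge e^2$. ∎

### E. Proof of Theorem 2

It suffices to show that $\det M<0$. Then $\det J<0$, so the product of $SJS$ with any positive definite matrix has negative determinant, and hence a negative real eigenvalue.

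The series $p_i=\psi_i+(\alpha_iT/a_i)\kappa_i$ is a polynomial, with coefficients

$$p_i[t]=a_i^{t-1}\big(1+\alpha_i(T-1-t)\big),\qquad0\le t<T.$$

The ratio $p_1[t]/p_2[t]$ is strictly increasing. So the minor of $(p_1,p_2)$ at any indices $0\le t<t'<T$ is negative.

Put $Q=B\kappa_1\kappa_2=\prod_i(a_i-z)\kappa_i^2$. The $i$th factor has coefficients $a_i^{t-1}(a_i^2-t\beta_i)$. These are positive and log-concave for $0\le t<T$, because $T<1/\beta_2$. The convolution of two finite positive log-concave sequences is log-concave [15]. So $Q[t]$ is positive and log-concave on the same range.

Since $B\kappa_1=(1-a_2z)Q$ and $B\kappa_2=(1-a_1z)Q$, the minor of $(B\kappa_1,B\kappa_2)$ at $t<t'<T$ is

$$-(a_1-a_2)\big(Q[t]Q[t'-1]-Q[t-1]Q[t']\big)\le0.$$

It is strictly negative for $t=0$.

We have $\langle\psi_i,B\kappa_j\rangle=\langle p_i,B\kappa_j\rangle$. By the Cauchy–Binet formula this $2\times2$ matrix has positive determinant. Since $B'(a_1)B'(a_2)<0$, (7) gives $\det M<0$. ∎

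### F. Proof of Theorem 3

For both depths, $1$ and $T_0-1$, some $F_j(T)$ is negative. Choose $\bar f$ as in Lemma 3.

Give every hidden neuron the weight $\zeta$ from $u(k)$, and set its other incoming weights and its bias to zero. Set the output bias and the direct hidden-to-output weights to zero. Give the hidden memory neurons the coefficients $\alpha_i$ and the output weights $\epsilon\bar f_i$. The input memory coefficients are arbitrary in $(0,1)$. All hidden neurons then emit the same *iid* signal $s(k)=g(\zeta u(k))$, where $g$ is the logistic function. Its variance $\sigma^2$ tends to $1/4$ as $\zeta\to\infty$.

Call the signal that multiplies $e(k)$ in an update the *regressor* of that parameter. Call the exact derivative of the network output its *sensitivity*. Since $e\equiv0$, the negative of the Jacobian is the correlation matrix of regressors with sensitivities, with rows multiplied by the step sizes.

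The $n$ direct output weights have identical regressors and identical sensitivities. Merging them into one weight with step size $n\eta$ removes only zero eigenvalues.

As $\epsilon\to0$, the slope of the output activation tends uniformly to $1/2$. Up to positive row factors, the block belonging to the output bias and weights tends to the Gram matrix of $1,s(k),v_1(k),\dots,v_n(k)$, which is invertible. Every other regressor and sensitivity carries a factor $\epsilon$. Remove these factors, let $\epsilon\to0$, and take the Schur complement of the output block. By the argument of Lemma 3, it suffices to show that this complement has negative trace.

The regressors and sensitivities of the hidden memory coefficients have zero mean and are independent of $s(k)$. Their contribution to the trace is therefore

$$\frac{\eta'\sigma^2}{4}\sum_i\bar f_i^2M_{ii}<0.$$

Each regressor or sensitivity of a first layer parameter is either zero, or a fixed stable filter applied to $g'(\zeta u(k))$ times a bounded signal. These tend to zero in mean square as $\zeta\to\infty$, and so does their contribution to the trace. The trace is thus negative for large $\zeta$. Fixing such a $\zeta$ and taking $\epsilon$ small gives an eigenvalue of the Jacobian with positive real part.

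Finally, the stationary signals depend continuously on the parameters near this point. In the series-parallel model this holds because the weights from the fed-back output vanish at this point, so the feedback loop of every nearby plant is a contraction. The Jacobian is therefore continuous, and the unstable eigenvalue persists on an open set. ∎
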